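\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\Aen}{\mathcal{A}}
\newcommand{\Ben}{\mathcal{B}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\qed}{\hfill$\Box$}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\noindent(Proof)\ }{\qed\par\medskip}

\begin{document}
\title{Typical Coset Weight Enumerator of Combined Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combined ensemble is built from binary matrices by stacking, concatenation
and random shuffling. Its average coset weight distribution can be computed
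from its components, but the average may be exponentially larger than the value
for almost every member. This paper determines the typical value of the
enumerator $Z_H(y,z)=\sum_{\ve x}y^{|\ve x|}z^{|H\ve x|}$ for $0\le y,z\le1$.
For a bounded number of operations, $\ln Z_H$ equals the largest value of a
Bethe functional over the fixed points of a density evolution, up to an error
sublinear in the size. The component matrices are arbitrary; they need not be
sparse or symmetric. We obtain typical counterparts of the average formulas for
stacked and concatenated ensembles, and a comparison theorem for components. In
the same range of $y,z$, we deduce the replica symmetric formula for irregular
LDPC ensembles with bounded degrees, and we show that spreading the degrees at
fixed means never lowers the typical growth rate.
\end{abstract}

\section{Introduction}
Weight distributions of code ensembles are usually studied through their
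averages. Wadayama \cite{Wad} developed a calculus for the average coset weight
distribution (ACWD) of \emph{combined ensembles}, which are obtained from
simpler ensembles by stacking, concatenation and shuffling. His formulas need
only the ACWDs of the components. An average, however, may be dominated by rare
matrices. We ask whether a similar calculus exists for a \emph{typical} member
of the ensemble, and what must be known about the components in order to use it.

Even for a single low-density parity-check (LDPC) ensemble, the published
answers are partial. Rathi \cite{Rathi} applied the second moment method to
regular ensembles. Non-rigorous replica calculations \cite{Mon,DMU} predict
that the typical and average growth rates agree for regular ensembles and can
differ for irregular ones. Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien
\cite{CEGHR} determined the rank of a sparse random matrix with given degrees,
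which is the value of the weight enumerator at the single point $y=1$. A weight
enumerator at $y\le1$ is the partition function of a ferromagnet with
multi-spin interactions. Dembo and Montanari \cite{DM} proved the Bethe formula
for ferromagnets with pair interactions on locally tree-like graphs, and Ruozzi
\cite{Ruo} studied Bethe lower bounds on a fixed graph, including bounds for
weight enumerators.

In this paper we answer the question for the enumerator
$Z_H(y,z)=\sum_{\ve x}y^{|\ve x|}z^{|H\ve x|}$ with $y,z\in[0,1]$. For arbitrary
binary components and a bounded number of independent uniform shuffles,
$\ln Z_H$ is given to leading order by the maximum of a Bethe functional over
the fixed points of density evolution (Theorem \ref{main}). The role of the
ACWD is taken by the expected logarithm of the enumerator at independent random
arguments. The typical value depends on the components only through this
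transform, and it does so monotonically (Theorem \ref{compare}). We know of no
published proof of the formula even for irregular LDPC ensembles.

The proof uses several known ideas. The Griffiths--Kelly--Sherman inequalities
were applied to codes by Macris \cite{Mac}. The adaptive choice of an
interpolation path is due to Barbier and Macris \cite{BM}. Viewing a free energy
as an approximate solution of a Hamilton--Jacobi equation follows Mourrat
\cite{Mou}; see \cite{Chen} for the use of monotone gradients in a non-convex
model, \cite{DoM} for sparse graphs, and \cite{CM} for critical point
representations. Two obstacles remain in our setting. The quadratic form that
appears in the interpolation is indefinite, and an arbitrary component cannot be
grown one node at a time, as the cavity argument of \cite{CEGHR} requires. We
overcome both by evaluating the form on differences of stochastically ordered
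laws, where it is nonnegative.

Section \ref{sec-pre} fixes the notation and recalls the correlation
inequalities. Section \ref{sec-mono} develops the monotone properties needed
later. Section \ref{sec-comb} proves the general formula and applies it to
stacked and concatenated ensembles. Section \ref{sec-agr} treats growth rates.

\section{Preliminaries}\label{sec-pre}
This section defines the enumerator and states the known result on which the
analysis rests. All codes are binary and linear, and $0^0=1$.

\subsection{Coset weight enumerators}
For an $m\times n$ binary matrix $H$, let $A_w(H,\ve s)$ be the number of vectors
$\ve x$ of weight $|\ve x|=w$ with $H\ve x=\ve s$. The ACWD of an ensemble is
$\E A_w(H,\ve s)$. We study the \emph{coset weight enumerator}
\[
 Z_H(y,z)\defeq\sum_{w=0}^n\sum_{\ve s\in F_2^m}A_w(H,\ve s)\,y^wz^{|\ve s|},
 \qquad y,z\in[0,1].
\]
Thus $Z_H(y,0)$ is the weight enumerator of the code. For probability laws
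$\lambda,\rho$ on $[0,1]$, the \emph{transform} of $H$ is
\[
 \Psi_H(\lambda,\rho)\defeq\E\ln\sum_{\ve x\in F_2^n}
 \prod_{i=1}^ny_i^{x_i}\prod_{j=1}^mz_j^{(H\ve x)_j},
\]
where $H$ is fixed and $y_i\sim\lambda$, $z_j\sim\rho$ are independent. For
point masses, $\Psi_H(\delta_y,\delta_z)=\ln Z_H(y,z)$.

As in \cite{Wad}, the stacked ensemble $\Aen/\Ben$ places independent samples
$H_a$ and $H_b$ one above the other, and the concatenated ensemble
$\Aen\circ\Ben$ places them side by side. The operators $\Gamma_c$ and
$\Gamma_r$ apply an independent uniform permutation to the columns and to the
rows. A \emph{bipartite ensemble} matches the sockets of variable nodes and
check nodes of prescribed degrees uniformly at random; multiple edges are
counted modulo 2.

\begin{example}\rm
The codes
\[
 \mathrm{span}\{110000,001100,000011\},\qquad
 \mathrm{span}\{110000,101000,111111\}
\]
both have weight enumerator $(1+y^2)^3$. Let $H_a$ define $n/6$ disjoint copies
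of one of them, and stack it with a column shuffle of $[I_{n/2}\ 0]$. By
\cite[Theorem 1]{Wad}, the two ensembles have the same average weight
distribution. If each coordinate is forced to zero with probability $1/2$, the
two short codes keep expected dimensions $48/64$ and $47/64$. The stacked codes
therefore have typical dimensions $48n/384+o(n)$ and $47n/384+o(n)$. So the
weight distributions of the components do not determine the typical enumerator.
\qed
\end{example}

\subsection{Known correlation inequalities}
For a code $C\subseteq F_2^I$ and \emph{activities} $a_i\in[0,1]$, let
$W\defeq\sum_{\ve x\in C}\prod_ia_i^{x_i}$. Note that $W\ge1$.

\begin{lemma}[Griffiths--Kelly--Sherman inequalities \cite{KS}]\label{gks}
Draw $\ve x\in C$ with probability $\prod_ia_i^{x_i}/W$. Then
$\Pr[x_i=1]\le1/2$ and $\mathrm{Cov}(x_i,x_j)\ge0$ for all $i,j$. \qed
\end{lemma}
This is the usual statement for ferromagnets: the spins are the information
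bits, each $(-1)^{x_i}$ is a product of spins, and its coupling is
$-\frac12\ln a_i\ge0$. Zero activities are covered by continuity.

Write $W=W|_{a_i=0}\,(1+\xi_ia_i)$. We call $\xi_i$ the \emph{message} at $i$;
it does not depend on $a_i$. For $i\ne j$, write
\begin{equation}\label{pair}
 W=W|_{a_i=a_j=0}\,(1+\alpha a_i+\beta a_j+\gamma a_ia_j),\qquad
 c_{ij}\defeq\gamma-\alpha\beta .
\end{equation}
Lemma \ref{gks} with $a_i=1$ gives $\xi_i\in[0,1]$. Applied to the subcodes
$x_j=0$, $x_i=0$ and $x_i=x_j$, this gives $\alpha,\beta,\gamma\in[0,1]$. With
$a_i=a_j=1$, the lemma gives $c_{ij}\ge0$. Consequently
\begin{equation}\label{mono}
 0\le\frac{\partial\xi_i}{\partial a_j}=\frac{c_{ij}}{(1+\beta a_j)^2}\le1 .
\end{equation}

\section{Monotone Properties of Ensembles}\label{sec-mono}
In this section we put all combined ensembles into one form. We then define
density evolution and an interpolation, and derive their monotone properties.

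\subsection{Networks}
The following description is in the spirit of normal realizations \cite{For}.

\begin{definition}[Network]\rm
A \emph{network} of size $N$ with $d$ shuffles consists of a code
$C\subseteq F_2^I$ with $\#I\le N$, a partition of $I$ into $I_0$ and
\emph{classes} $I_e$, $e\in\{\pm1,\ldots,\pm d\}$, with
$\#I_e=\#I_{-e}=n_e\ge1$, and independent random activities $a_i\in[0,1]$ for
$i\in I_0$, which may be constants. We put $r_e\defeq n_e/N$.

The coordinates outside $I_0$ are \emph{sockets}. For each $e>0$, an independent
uniform bijection pairs $I_e$ with $I_{-e}$. The pairs are \emph{links}. To
\emph{join} a link $(i,j)$ is to impose $x_i=x_j$ and set $a_i=a_j=1$. The
\emph{enumerator} $Z$ of the network is the value of $W$ when all links are
joined. \qed
\end{definition}

\begin{lemma}[Combined ensembles are networks]\label{realize}
Let an ensemble of $m\times n$ matrices be built by $q$ stacking, concatenation
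and shuffling operations from fixed matrices and from bipartite ensembles with
$n'$ edges in total. Then $Z_H(y,z)$ is distributed as the enumerator of a
network with $d\le2q+1$ and $N=O((q+1)(n+m)+n')$.
\end{lemma}
\begin{pf}
We construct by induction a network with $n$ column coordinates and $m$ row
coordinates in $I_0$, such that the joined code projects bijectively onto
$\{(\ve x,H\ve x)\}$. At the end these coordinates receive activities $y$ and
$z$, and the rest of $I_0$ receives activity 1.

For a fixed matrix take $C=\{(\ve x,H\ve x)\}$. For a bipartite ensemble take a
repetition code for each variable node and a single parity check code for each
check node, each on the sockets of the node and one further coordinate. To stack
two networks, take the product code, equate the two sets of column coordinates,
and keep one set as the column coordinates. To concatenate, take the product
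code and append the sums of the row coordinates as new row coordinates. To
shuffle columns, take the product with $\{(\ve u,\ve u):\ve u\in F_2^n\}$. The
old column coordinates and one copy of $\ve u$ form a new pair of classes, and
the other copy gives the new column coordinates. Rows are shuffled in the same
way.
\end{pf}

\subsection{Density evolution}
We identify a law $\nu$ on $[0,1]$ with its tail function
$\nu(u)=\nu((u,1])$ in $L^1[0,1]$. \emph{Sums, multiples, maxima and
inequalities of laws refer to tail functions.} Thus $\delta_0$ is the zero
function, and $\le$ is the stochastic order. The $L^1$ distance between two laws
is the least expected distance in a coupling. For independent $a\sim\mu$ and
$b\sim\nu$, let
\[
 K(\mu,\nu)\defeq\E\ln(1+ab)=\int_0^1\!\!\int_0^1
 \frac{\mu(u)\nu(v)}{(1+uv)^2}\,du\,dv .
\]
The integral extends $K$ to a bilinear form on $L^1[0,1]$. For tuples of
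functions $g=(g_e)$ and $h=(h_e)$ indexed by the classes, put
\[
 \ip gh\defeq\sum_er_eK(g_e,h_{-e}),\quad Q(h)\defeq\tfrac12\ip hh,\quad
 \|h\|\defeq\sum_er_e\int_0^1|h_e| .
\]
The form is symmetric. Its kernel lies in $[0,1]$, so
\begin{equation}\label{form}
 |\ip gh|\le\|g\|\sup|h|,\qquad \ip gh\ge0\ \text{ if }g,h\ge0 .
\end{equation}
In particular, $0\le Q(g)\le Q(h)$ if $0\le g\le h$ or $h\le g\le0$. We say that
$h$ is \emph{one-signed} if $h\ge0$ or $h\le0$.

Let $\Pset$ be the set of tuples of laws. It is convex and compact. The tuple
$\one\in\Pset$ has $\delta_1$ in every class, and $\|\one\|\le1$. The tuple
$g_{e,b}\in\Pset$ has $\delta_b$ in class $e$ and zero elsewhere.

\begin{definition}[Density evolution and Bethe value]\rm
Given $\mu\in\Pset$, join no links, and give each socket of class $e$ an
independent activity with law $\mu_e$. Let $\psi(\mu)\defeq N^{-1}\E\ln W$. Let
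$(T\mu)_{-e}$ be the law of the message at a uniformly chosen socket of class
$e$. The \emph{Bethe value} of the network is
\[
 B\defeq\max\{\psi(\mu)-Q(\mu):\mu\in\Pset,\ T\mu=\mu\}.
\]
The maximum exists by Lemma \ref{iterate} below. \qed
\end{definition}

\subsection{Partially joined ensemble}
Let $0\le t<1$ and $p\in(1-t)\Pset$. Draw the links, and join each of them
independently with probability $t$. The remaining sockets are \emph{open}. Give
each open socket of class $e$ an independent activity with law $p_e/(1-t)$.
Define $F(t,p)\defeq N^{-1}\E\ln W$. Let $V(t,p)_{-e}$ be the law of the message
at a uniformly chosen socket of class $e$, conditioned on its being open. Then
$F(0,\cdot)=\psi$ and $V(0,\cdot)=T$.

\begin{lemma}[Properties of the partially joined ensemble]\label{basic}
\mbox{}
\begin{enumerate}
\item[(a)] $V$ is continuous and is nondecreasing in $p$. For a fixed network it
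is Lipschitz in $p$, uniformly for $t$ bounded away from $1$.
\item[(b)] $F$ is continuously differentiable, and its derivative in $p$ in the
direction $h$ is $\ip hV$. If $h$ is one-signed and $p,p+h\in(1-t)\Pset$, then
\begin{equation}\label{tangent}
 \ip h{V(t,p)}\le F(t,p+h)-F(t,p)\le\ip h{V(t,p+h)} .
\end{equation}
\item[(c)] $|F(t,p)-N^{-1}\E\ln Z|\le1-t$. Both $\ln W$ and $\ln Z$ have variance
at most $8N$.
\end{enumerate}
\end{lemma}
\begin{pf}
Part (a) follows from (\ref{mono}) by coupling the activities through their
quantiles.

For (b), note that $\ln W$ is smooth in the activities and that
$\E\phi(a)=\phi(0)+\int\phi'(u)\nu(u)\,du$ for $a\sim\nu$. Hence $F$ is a finite
sum of bounded multilinear forms in $p/(1-t)$, with coefficients polynomial in
$t$. A socket $i$ is open with probability $1-t$, and $\ln W$ depends on its
activity through $\ln(1+\xi_ia_i)$. Summing over the sockets gives the
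derivative. If $h$ is one-signed, then $\ip h{V(t,p+sh)}$ is nondecreasing in
$s$ by (a) and (\ref{form}). This gives (\ref{tangent}).

For (c), by (\ref{pair}), giving both ends of a link activity zero divides $W$
by a factor in $[1,4]$, whether or not the link was joined. There are at most
$N/2$ links, so the first claim follows. Also, $\ln W$ changes by at most
$\ln16$ if we change one activity in $I_0$, change the state of one link, or
exchange the ends of two links. Exposing the bijections, the link states and the
activities in $I_0$ one entry at a time gives a martingale with at most $N$
increments, each bounded by $\ln16<\sqrt8$.
\end{pf}

By (b), $F$ is nondecreasing and 1-Lipschitz in $p$. The next lemma says that
\[
 R(t,p)\defeq\partial_tF(t,p)-Q(V(t,p))
\]
is small on average along every short segment in the direction $\one$.

\begin{lemma}[Approximate Hamilton--Jacobi equation]\label{hj}
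For fixed $d$ and $\epsilon>0$, there are positive numbers $\eta=\eta_N\to0$
with the following property. For every network of size $N$ with $d$ shuffles,
if $t\le1-\epsilon$ and $p,p+\eta\one\in(1-t)\Pset$, then
\[
 \frac1\eta\int_0^\eta|R(t,p+\theta\one)|\,d\theta\le\eta .
\]
\end{lemma}
\begin{pf}
The proof is given in the Appendix.
\end{pf}

\subsection{Fixed points}
For $0\le t\le1$ and $p\in(1-t)\Pset$, define
\begin{gather*}
 S\mu\defeq T(p+t\mu),\qquad\Phi(\mu)\defeq\psi(p+t\mu)-tQ(\mu),\\
 B(t,p)\defeq\max\{\Phi(\mu):\mu\in\Pset,\ S\mu=\mu\}.
\end{gather*}
Then $B(0,p)=\psi(p)$ and $B(1,0)=B$.

\begin{lemma}[Monotone iteration]\label{iterate}
The maximum $B(t,p)$ exists and is upper semicontinuous in $(t,p)$. Moreover:
\begin{enumerate}
\item[(a)] If $S\mu-\mu$ is one-signed, then $\Phi(\mu)\le B(t,p)$.
\item[(b)] For every $\mu\in\Pset$, $\Phi(\mu)\le B(t,p)+\|S\mu-\mu\|$.
\item[(c)] Let $\mu$ attain $B(t,p)$. If $h$ is one-signed,
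$p+h\in(1-t)\Pset$ and $0\le s\le t$, then
\[
 B(t,p+h)\ge B(t,p)+\ip h\mu,\qquad B(t-s,p+s\mu)\ge B(t,p)+sQ(\mu).
\]
In particular, $B(t,p)$ is nondecreasing in $p$.
\end{enumerate}
\end{lemma}
\begin{pf}
Suppose that $h=\mu'-\mu$ is one-signed. Then
$Q(\mu')-Q(\mu)=\ip h{\mu'}-Q(h)\le\ip h{\mu'}$. Together with (\ref{tangent})
for $\psi$, this gives
\begin{equation}\label{step}
 \Phi(\mu')-\Phi(\mu)\ge t\ip{\mu'-\mu}{S\mu-\mu'} .
\end{equation}
If $S\mu-\mu$ is one-signed, the iterates $S^k\mu$ are monotone and converge to a
fixed point. By (\ref{step}), $\Phi$ does not decrease along them. The choice
$\mu=0$ shows that fixed points exist. The triples $(t,p,\mu)$ with $S\mu=\mu$
form a compact set on which $\Phi$ is continuous. This proves the first claim
and (a).

For (b), let $\mu_0=\mu$ and $\mu_{k+1}=\max(\mu,S\mu_k)$. The sequence increases
to a limit $\mu_\infty$ with $S\mu_\infty\le\mu_\infty$, and
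$0\le\mu_{k+1}-S\mu_k\le(\mu-S\mu)^+$. Summing (\ref{step}) over $k$ gives
\[
 \Phi(\mu_\infty)-\Phi(\mu)\ge-\ip{\mu_\infty-\mu}{(\mu-S\mu)^+}
 \ge-\|S\mu-\mu\| .
\]
Now apply (a) to $\mu_\infty$.

For (c), $T(p+h+t\mu)-\mu$ is one-signed because $T$ is monotone. By (a),
$B(t,p+h)\ge\psi(p+h+t\mu)-tQ(\mu)$, and (\ref{tangent}) gives the first
inequality. The second holds because $\mu$ is also a fixed point at
$(t-s,p+s\mu)$.
\end{pf}

\section{Combined Ensembles}\label{sec-comb}
We first prove the formula for an arbitrary network, and then write it out for
the two basic operations.

\subsection{General formula}
In this subsection $d$ is fixed and $O(\cdot)$ depends only on $d$. The terms
$o(1)$ tend to zero as $N\to\infty$, uniformly over networks.

\begin{lemma}[Upper bound]\label{upper}
$N^{-1}\E\ln Z\le B+o(1)$.
\end{lemma}
\begin{pf}
We open the links gradually and feed the opened sockets with the current message
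law. For a suitable starting point, this law turns out to be almost constant
along the path. The path therefore ends at an approximate fixed point.

\emph{Step 1: the path.} Fix $0<\epsilon<1/8$. There is an integer $L$ such that
any two laws $\nu,\nu'$ satisfy
\begin{equation}\label{invert}
 \max_{1\le l\le L}|K(\delta_{l/L},\nu-\nu')|\le\frac1L
 \quad\Longrightarrow\quad\int_0^1|\nu-\nu'|\le\epsilon .
\end{equation}
Otherwise compactness would give $\nu\ne\nu'$ with $K(\delta_a,\nu-\nu')=0$ for
all $a\in[0,1]$. Expanding in $a$ shows that $\nu$ and $\nu'$ would have the same
moments, which is impossible.

Fix an integer $M\ge2L/\epsilon$, and put
\[
 \kappa=\frac\epsilon{2M},\qquad t_1=1-4\epsilon,\qquad
 p_0=\frac\epsilon L\sum_e\sum_{l=1}^Lg_{e,l/L}.
\]
The map $\theta\mapsto V(t_1,p_0+\theta\one)$ is nondecreasing, so its total
variation in norm is at most 1. Divide $[\epsilon,2\epsilon]$ into $M$ equal
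intervals. One of them has a midpoint $\theta_0$ such that
$p_1=p_0+\theta_0\one$ satisfies
\begin{equation}\label{start}
 \|V(t_1,p_1+\kappa\one)-V(t_1,p_1-\kappa\one)\|\le1/M .
\end{equation}
By Lemma \ref{basic}(a), Picard iteration solves
\[
 p(t)=p_1+\int_t^{t_1}v(s)\,ds,\qquad v(t)=V(t,p(t)),\qquad0\le t\le t_1,
\]
with $p(t)\in p_1+(t_1-t)\Pset$. Write $V_h=V(t,p(t)+h)$. By the chain rule,
\begin{equation}\label{chain}
 \frac d{dt}F(t,p(t)+h)=Q(V_h-v)-Q(v)+R(t,p(t)+h).
\end{equation}

\emph{Step 2: $v$ is almost constant.} Let $g$ be $\one$ or one of the
$g_{e,l/L}$, and let $h=\pm\kappa g$. Take $\eta$ from Lemma \ref{hj}, with $N$
so large that $6\eta\le\kappa/M$. Since $\kappa\le\epsilon/L$, the points
$p(t)+\theta\one$ and $p(t)+h+\theta\one$ lie in $(1-t)\Pset$ for
$|\theta|\le\eta$.

If $\theta$ has the same sign as $h$, then $V_{\theta\one}-v$ and
$V_{h+\theta\one}-v$ have this sign too, and the second is larger in absolute
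value. Hence $Q(V_{h+\theta\one}-v)\ge Q(V_{\theta\one}-v)$. Subtract
(\ref{chain}) at $\theta\one$ from (\ref{chain}) at $h+\theta\one$, average over
$\theta\in[0,\eta]$ or $\theta\in[-\eta,0]$, and integrate from $t$ to $t_1$. By
Lemma \ref{hj} and the Lipschitz property of $F$, the difference
$D_h(t)\defeq F(t,p(t)+h)-F(t,p(t))$ satisfies
\[
 D_h(t)\le D_h(t_1)+6\eta .
\]
Combining this with (\ref{tangent}), (\ref{start}) and
$-\kappa\one\le h\le\kappa\one$, we obtain
\begin{equation}\label{sandwich}
 \ip h{v(t)}\le D_h(t)\le\ip h{v(t_1)}+2\kappa/M .
\end{equation}
The two signs of $h$ give $|\ip g{v(t)-v(t_1)}|\le2/M\le\epsilon/L$. So
(\ref{invert}) applies in every class with $r_e\ge\epsilon$. The other classes
contribute at most $2d\epsilon$ to the norm. Therefore
\begin{equation}\label{const}
 \|v(t)-v(t_1)\|=O(\epsilon),\qquad0\le t\le t_1 .
\end{equation}

\emph{Step 3: the value.} For $0\le\theta\le\eta$, (\ref{tangent}) and the
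monotonicity of $F$ give
$(\kappa-\theta)\ip\one{V_{\theta\one}}\le D_{\kappa\one}(t)$. Using
(\ref{sandwich}) with $h=\pm\kappa\one$, we find
\[
 Q(V_{\theta\one}-v)\le\tfrac12\ip\one{V_{\theta\one}-v}=O(\epsilon).
\]
Average (\ref{chain}) over $h=\theta\one$, $0\le\theta\le\eta$, and integrate
over $[0,t_1]$. With $\mu=p(0)$, the result is
\[
 F(t_1,p_1)\le\psi(\mu)-\int_0^{t_1}Q(v(t))\,dt+O(\epsilon).
\]
By (\ref{const}), $\|\mu-v(t)\|=O(\epsilon)$ for all $t$. So the right side is
$\psi(\mu)-Q(\mu)+O(\epsilon)$. Since $T\mu=v(0)$, we also have
$\|T\mu-\mu\|=O(\epsilon)$. Lemmas \ref{iterate}(b) and \ref{basic}(c) now give
$N^{-1}\E\ln Z\le B+O(\epsilon)$. The threshold for $N$ depends only on $d$ and
$\epsilon$.
\end{pf}

The lower bound is a comparison argument of the kind used for viscosity
solutions \cite{CL}. We prove it for two networks at once.

\begin{lemma}[Lower bound]\label{lower}
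Consider a second network, of any size, with the same $d$ and the same ratios
$r_e$. Denote its quantities by primes. If $\psi'\le\psi+\Delta$ on $\Pset$, then
$N^{-1}\E\ln Z\ge B'-\Delta-o(1)$.
\end{lemma}
\begin{pf}
Fix $0<\epsilon<1/4$ and an integer $L\ge1/\epsilon$. Take $\eta$ from Lemma
\ref{hj}, with $N$ so large that $\eta\le\epsilon$. Let $\bar F(t,p)$ and
$\bar V(t,p)$ be the averages of $F$ and $V$ over the points
$(t,p+\theta\one)$, $0\le\theta\le\eta$. The average of $Q(V)$ exceeds
$Q(\bar V)$ by half the average of
$Q(V(t,p+\theta\one)-V(t,p+\theta'\one))$ over independent $\theta,\theta'$.
These differences are one-signed. Hence Lemma \ref{hj} gives
\begin{equation}\label{super}
 \partial_t\bar F\ge Q(\bar V)-\eta .
\end{equation}

Let $\Pset_L\subset\Pset$ consist of the tuples supported on
$\{0,1/L,\ldots,1\}$. Rounding values upward turns $\mu\in\Pset$ into
$\mu^L\in\Pset_L$, with $\mu^L\ge\mu$ and $\|\mu^L-\mu\|\le1/L$. Put
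$t_1=1-2\epsilon$. We work on the compact finite-dimensional set
\[
 0\le t\le t_1,\qquad
 p=\sum_e\sum_{l=1}^Lp_{e,l}\,g_{e,l/L}\in(1-\epsilon-t)\Pset_L .
\]
Put $p_{e,0}=1-\epsilon-t-\sum_{l\ge1}p_{e,l}$, and define the barrier
\[
 J(t,p)=-\sum_e\sum_{l=0}^L\ln p_{e,l}\in[0,\infty].
\]
Write $J_p[h]$ for its derivative in $p$ in the direction $h$. For
$\nu\in\Pset_L$, a move from $(t,p)$ to $(t-s,p+s\nu)$ with $s>0$ decreases none
of the $p_{e,l}$. Thus, wherever $J$ is finite,
\begin{equation}\label{barrier}
 -\partial_tJ+J_p[\nu]\le0 .
\end{equation}

Let $\zeta=\eta+3/L$ and $\tau>0$. The function
\[
 G(t,p)=\bar F(t,p)-B'(t,p)+\tau J(t,p)+\zeta t
\]
is lower semicontinuous. It attains its minimum at a point $(t,p)$ where all
$p_{e,l}$ are positive. We claim that $t=0$.

Suppose that $t>0$. Let $\mu$ attain $B'(t,p)$, and let $v=\bar V(t,p)$. Vary $p$
by small positive and negative multiples of $g_{e,l/L}$. By minimality and the
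first inequality of Lemma \ref{iterate}(c),
\begin{equation}\label{first}
 \ip h{v-\mu}+\tau J_p[h]=0
\end{equation}
for $h=g_{e,l/L}$. By linearity this holds for all $h$ in the span of $\Pset_L$.
Lemma \ref{iterate}(c) also gives $B'(t-s,p+s\mu^L)\ge B'(t,p)+sQ(\mu)$. Letting
$s$ decrease to zero, minimality yields
\[
 \zeta\le-\partial_t\bar F+\ip{\mu^L}v-Q(\mu)+\tau(-\partial_tJ+J_p[\mu^L]).
\]
Use (\ref{barrier}) with $\nu=(v^L+\mu^L)/2$ and (\ref{first}) with
$h=(v^L-\mu^L)/2$. They show that the last term is at most
$\ip h{v-\mu}\le Q(v-\mu)+1/L$. Consequently
\begin{align*}
 \zeta&\le-\partial_t\bar F+\ip\mu v-Q(\mu)+Q(v-\mu)+2/L\\
 &=-\partial_t\bar F+Q(v)+2/L\le\eta+2/L
\end{align*}
by (\ref{super}). This contradicts the choice of $\zeta$, and the claim follows.

At $t=0$ we have $\bar F\ge\psi$ and $B'(0,\cdot)=\psi'$, so $G\ge-\Delta$
everywhere. Fix any $p$ with $J(t_1,p)<\infty$, and let $\tau\to0$. Then
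$\bar F(t_1,p)\ge B'(t_1,p)-\Delta-\zeta$. Finally, if $\mu$ attains $B'(1,0)$,
Lemma \ref{iterate}(c) gives
\[
 B'(t_1,p)\ge B'(t_1,0)\ge B'(t_1,2\epsilon\mu)-2\epsilon\ge B'-2\epsilon .
\]
By Lemma \ref{basic}(c), $N^{-1}\E\ln Z\ge B'-\Delta-O(\epsilon)$.
\end{pf}

We can now state the main result. By Lemma \ref{realize}, it applies to
$Z_H(y,z)$ for combined ensembles built with a bounded number of operations.

\begin{theorem}[Typical enumerator]\label{main}
For each $d$ there is a sequence $\epsilon_N\to0$ such that every network of size
$N$ with $d$ shuffles satisfies
\[
 \E\left|\frac1N\ln Z-\max_{\mu:\,T\mu=\mu}\{\psi(\mu)-Q(\mu)\}\right|
 \le\epsilon_N .
\]
\end{theorem}
\begin{pf}
Combine Lemma \ref{upper}, Lemma \ref{lower} for two equal networks, and the
variance bound in Lemma \ref{basic}(c).
\end{pf}

The definition of $B$ involves $T$ as well as $\psi$, and two networks may have
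quite different fixed points. Nevertheless, $B$ is monotone and 1-Lipschitz as a
function of $\psi$ alone.

\begin{theorem}[Comparison of components]\label{compare}
Any two networks with the same $d$ and the same ratios $r_e$ satisfy
\[
 B'-B\le\max_{\mu\in\Pset}\{\psi'(\mu)-\psi(\mu)\}.
\]
\end{theorem}
\begin{pf}
Replace the first network by the direct sum of $k$ copies of itself, with
corresponding classes merged and size $kN$. This leaves $r_e$, $\psi$, $T$ and
$B$ unchanged. Apply Lemmas \ref{upper} and \ref{lower}, and let $k\to\infty$.
\end{pf}

\subsection{Stacked ensemble}
Give the code $\{(\ve x,H\ve x)\}$ the random activities used in
$\Psi_H(\lambda,\rho)$. Let $\mathrm{Col}_H(\lambda,\rho)$ and
$\mathrm{Row}_H(\lambda,\rho)$ be the laws of the message at a uniformly chosen
column coordinate and row coordinate. For independent $a\sim\mu$ and $b\sim\nu$,
let $\mu\odot\nu$ be the law of $ab$, and let $\mu\boxplus\nu$ be the law of
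$a\boxplus b\defeq(a+b)/(1+ab)$.

In the next two corollaries, $H$ has size $m\times n$. The sign $\simeq$ means
that the expected absolute difference is $o(n+m)$, uniformly in
$H_a,H_b,\lambda,\rho$. They are the typical counterparts of Theorems 1 and 2 of
\cite{Wad}.

\begin{corollary}[Transform of a stacked ensemble]\label{stack}
Let $H$ be obtained by stacking $H_a$ and a uniform column shuffle of $H_b$. Then
\[
 \Psi_H(\lambda,\rho)\simeq\max\{\Psi_{H_a}(\lambda\odot\mu,\rho)
 +\Psi_{H_b}(\nu,\rho)-nK(\mu,\nu)\},
\]
where the maximum is over the pairs of laws with
\[
 \mu=\mathrm{Col}_{H_b}(\nu,\rho),\qquad
 \nu=\lambda\odot\mathrm{Col}_{H_a}(\lambda\odot\mu,\rho).
\]
\end{corollary}
\begin{pf}
Take $C=\{(\ve x,\ve x,H_a\ve x)\}\times\{(\ve x',H_b\ve x')\}$. The second copy
of $\ve x$ is $I_1$, and $\ve x'$ is $I_{-1}$. The first copy of $\ve x$ has
activities with law $\lambda$, and the syndromes have activities with law $\rho$.
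The activities of the two copies of $x_i$ multiply, which gives the stated forms
of $N\psi$ and $T$. Since $\Psi_H$ is the conditional expectation of $\ln Z$
given the shuffle, Theorem \ref{main} applies.
\end{pf}

\subsection{Concatenated ensemble}
\begin{corollary}[Transform of a concatenated ensemble]\label{concat}
Let $H$ be obtained by concatenating $H_a$ and a uniform row shuffle of $H_b$.
Then
\[
 \Psi_H(\lambda,\rho)\simeq\max\{\Psi_{H_a}(\lambda,\rho\boxplus\mu)
 +\Psi_{H_b}(\lambda,\nu)+mK(\mu,\rho)-mK(\mu,\nu)\},
\]
where the maximum is over the pairs of laws with
\[
 \mu=\mathrm{Row}_{H_b}(\lambda,\nu),\qquad
 \nu=\rho\boxplus\mathrm{Row}_{H_a}(\lambda,\rho\boxplus\mu).
\]
\end{corollary}
\begin{pf}
Take $C=\{(\ve x,\ve u,H_a\ve x+\ve u)\}\times\{(\ve x',H_b\ve x')\}$, with
$\ve u$ as $I_1$ and $H_b\ve x'$ as $I_{-1}$. The vectors $\ve x,\ve x'$ have
activities with law $\lambda$, and $H_a\ve x+\ve u$ has activities $z_j\sim\rho$.
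If $u_j$ has activity $a_j$, the sum over $u_j$ equals
$(1+a_jz_j)(a_j\boxplus z_j)^{(H_a\ve x)_j}$. This gives $N\psi$. The message at
$u_j$ is $z_j\boxplus\xi$, where $\xi$ is the message of $H_a$ at row $j$. This
gives $T$, and Theorem \ref{main} applies as before.
\end{pf}

\subsection{Symmetric components}
The next corollary gives a condition under which the average computed from the
ACWD is typical.

\begin{corollary}[Case of symmetric components]\label{sym}
Suppose that $d=1$, that the activities in $I_0$ are constants, and that $T$ maps
pairs of point masses to pairs of point masses. Then $N^{-1}\ln\E Z=B+o(1)$.
\end{corollary}
\begin{pf}
Jensen's inequality and Theorem \ref{main} give $N^{-1}\ln\E Z\ge B-o(1)$. For
the converse, put $n=n_1$. We have $\E Z=\sum_wU_w/\binom nw$, where $U_w$ is the
sum of $\prod_{i\in I_0}a_i^{x_i}$ over the words of $C$ with weight $w$ on both
$I_1$ and $I_{-1}$. By Lemma \ref{gks}, the mean of $w$ in this sum is at most
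$n/2$. By Markov's inequality, some term with $w\le n/2$ is at least
$\E Z/(n+1)^2$.

Put $\chi=w/(n-w)$. Then $\binom nw\chi^w\ge(1+\chi)^n/(n+1)$. For any
$\mu=(\delta_a,\delta_b)$ with $ab=\chi$, we have $U_w\chi^w\le e^{N\psi(\mu)}$,
and hence
\[
 \ln\E Z\le N(\psi(\mu)-Q(\mu))+3\ln(n+1).
\]
Write $T\mu=(\delta_{a'},\delta_{b'})$. The curve $ab=\chi$ in $[0,1]^2$ connects
$(1,\chi)$ to $(\chi,1)$. If $(a'-a)(b'-b)<0$ on the whole curve, then one factor
is positive throughout, which is impossible at one of the endpoints. So
$T\mu-\mu$ is one-signed at some point of the curve, and Lemma \ref{iterate}(a)
completes the proof.
\end{pf}

\begin{example}\rm
For $Z_H(y,z)$, the condition holds in Corollary \ref{stack} if, for each
component, the pairs of row and column permutations that preserve it act
transitively on its columns. It holds in Corollary \ref{concat} if they act
transitively on its rows. Circulant matrices of any density have both
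properties. \qed
\end{example}

\section{Asymptotic Growth Rate of the Typical Enumerator}\label{sec-agr}
We now pass to sequences of ensembles.

\begin{definition}[Typical growth rate]\rm
Consider a sequence of ensembles, indexed by $n$, whose row and column sizes
divided by $n$ converge to positive constants. It has \emph{typical growth rate}
$f$ if $\Psi_H(\lambda,\rho)/n$ converges in probability to a constant
$f(\lambda,\rho)$ for all laws $\lambda,\rho$ on $[0,1]$. \qed
\end{definition}

\subsection{Growth rate of an irregular bipartite ensemble}
Let a fraction $\Lambda_j$ of the $n$ variable nodes have degree $j$, and let a
fraction $P_k$ of the check nodes have degree $k$. Both distributions are fixed
and are supported on finitely many positive integers. Their means are
$\bar\jmath$ and $\bar k$, and $n$ runs through the admissible values.

\begin{corollary}[Growth rate of bipartite ensembles]\label{ldpc}
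The bipartite ensembles have the typical growth rate
\begin{align*}
 f(\lambda,\rho)=\max\Big\{&\sum_j\Lambda_j\,\E\ln\Big(1+y\prod_{i=1}^ja_i\Big)
 -\bar\jmath\,\E\ln(1+a_1b_1)\\
 &+\frac{\bar\jmath}{\bar k}\sum_kP_k\,\E\ln\Big(\frac{1+z}2\prod_{i=1}^k(1+b_i)
 +\frac{1-z}2\prod_{i=1}^k(1-b_i)\Big)\Big\}.
\end{align*}
Here $y\sim\lambda$, $z\sim\rho$, $a_i\sim\mu$ and $b_i\sim\nu$ are independent.
The maximum is over the laws $\mu,\nu$ on $[0,1]$ such that
\[
 y\,a_1\cdots a_{j-1}\sim\nu,\qquad
 z\boxplus b_1\boxplus\cdots\boxplus b_{k-1}\sim\mu,
\]
where $j$ and $k$ are drawn independently with probabilities
$j\Lambda_j/\bar\jmath$ and $kP_k/\bar k$.
\end{corollary}
\begin{pf}
In the network of Lemma \ref{realize}, $W$ is a product over the nodes. Its
factors are the arguments of the logarithms in the two sums, and its messages are
the two displayed expressions. So $NB/n$ is the stated maximum for every $n$.
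Apply Theorem \ref{main}.
\end{pf}

\begin{corollary}[Effect of irregularity]
Let $(\Lambda',P')$ have the same means as $(\Lambda,P)$. Suppose that
$\sum_j\Lambda'_j\phi(j)\le\sum_j\Lambda_j\phi(j)$ and
$\sum_kP'_k\phi(k)\le\sum_kP_k\phi(k)$ for every convex $\phi$. Then $f'\le f$.
\end{corollary}
\begin{pf}
Let $u_0,u_1,\ldots$ be independent variables in $[0,1]$, with $u_1,u_2,\ldots$
identically distributed. Then $k\mapsto\E\ln(1+u_0u_1\cdots u_k)$ is convex,
because
\[
 (1+s)(1+suu')-(1+su)(1+su')=s(1-u)(1-u')\ge0
\]
for $s,u,u'\in[0,1]$. The variable node term has this form. So does the check
node term, up to an affine function of $k$, with $u_0=(1-z)/(1+z)$ and
$u_i=(1-b_i)/(1+b_i)$. Hence $\psi'\le\psi$, and Theorem \ref{compare} applies.
\end{pf}

\subsection{Growth rate of combined ensembles}
The next corollary shows that typical growth rates can be combined recursively,
as ACWDs can.

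\begin{corollary}[Closure under the two operations]
Suppose that $\{\Aen_n\}$ and $\{\Ben_n\}$ have typical growth rates. Then so do
$\{\Aen_n/\Gamma_c(\Ben_n)\}$ and $\{\Aen_n\circ\Gamma_r(\Ben_n)\}$, whenever the
sizes match. For given limiting sizes, the new growth rate depends only on the
two given ones, and it is nondecreasing in each.
\end{corollary}
\begin{pf}
The functions $\Psi_H/n$ are uniformly Lipschitz on a compact set of pairs of
laws. So their convergence in probability is uniform. Fix $\lambda,\rho$,
condition on the two components, and use the network of Corollary \ref{stack} or
\ref{concat}. Choose $N$ to be a fixed large multiple of $n_1$, so that $r_1$
does not depend on $n$. Then $\psi$ converges uniformly in probability to a limit
that is determined by the two growth rates and is nondecreasing in each. By
Theorem \ref{compare}, any two of these networks whose functions $\psi$ are
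within $\epsilon$ of the limit have Bethe values within $2\epsilon$ of each
other. Hence $B$ converges in probability to a constant. By the same theorem, the
constant is a nondecreasing function of the limit of $\psi$. Theorem \ref{main}
completes the proof.
\end{pf}

\subsection{Typical coset weight distribution}
The standard Chernoff argument turns the enumerator into counts.

\begin{corollary}[Counts near a given weight and syndrome weight]\label{count}
Suppose that a sequence of ensembles has typical growth rate $f$. Let $u,v<0$ be
a point where the convex function $\varphi(u,v)=f(\delta_{e^u},\delta_{e^v})$ is
differentiable, with gradient $(\ell,\sigma)$. For $\epsilon>0$, let $X$ be the
sum of $A_w(H,\ve s)$ over all $w$ and $\ve s$ such that $w/n$ and $|\ve s|/n$ are
within $\epsilon$ of $\ell$ and $\sigma$, respectively. With probability tending
to one,
\[
 \left|n^{-1}\ln X-(\varphi(u,v)-u\ell-v\sigma)\right|\le(|u|+|v|+1)\epsilon .
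\]
The same holds for $A_w(H,\ve 0)$, with $\varphi(u)=f(\delta_{e^u},\delta_0)$ and
with $v,\sigma$ omitted.
\end{corollary}
\begin{pf}
The terms with $w>(\ell+\epsilon)n$ contribute at most
$e^{-\theta(\ell+\epsilon)n}Z_H(e^{u+\theta},e^v)$ to $Z_H(e^u,e^v)$. For small
fixed $\theta>0$, differentiability makes this an exponentially small fraction,
with probability tending to one. The other three sides of the window are treated
in the same way. So the window carries at least half of $Z_H(e^u,e^v)$. Inside it,
$uw+v|\ve s|$ is within $(|u|+|v|)\epsilon n$ of $(u\ell+v\sigma)n$.
\end{pf}

\begin{remark}\rm
Corollary \ref{count} sums over syndromes of nearly equal weight, and it reaches
only the pairs $(\ell,\sigma)$ that occur as gradients. It does not give the
minimum distance or the weight distribution of one prescribed nonzero coset. For
such a coset, and for activities above 1, Lemma \ref{gks} can fail, and we make
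no claim. \qed
\end{remark}

\section*{Appendix}
\noindent(Proof of Lemma \ref{hj}) Fix $t\le1-\epsilon$. The values $\theta\ge0$
with $p+\theta\one\in(1-t)\Pset$ form an interval of length at most 1. We show
that the integral of $|R(t,p+\theta\one)|$ over this whole interval tends to zero
as $N\to\infty$, uniformly in the network, $t$ and $p$. Any positive sequence
$\eta_N\to0$ whose square bounds these integrals then proves the lemma.

\emph{Step 1: the time derivative.} Put $q=p/(1-t)$. In this step we treat laws
as measures. The state of a link between $I_e$ and $I_{-e}$ has law
$t\,\delta_{\rm joined}+(1-t)\,q_e\otimes q_{-e}$. At fixed $p$, the signed
measure $(1-t)(q_e-\delta_0)$ does not depend on $t$. So the $t$-derivative of the
state law is
\[
 \delta_{\rm joined}-\delta_0\otimes\delta_0
 +(q_e-\delta_0)\otimes(q_{-e}-\delta_0).
\]
Let $(i,j)$ be the link through a uniformly chosen $i\in I_e$. Let
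$\alpha,\beta,\gamma$ and $c=c_{ij}$ be given by (\ref{pair}) with this link left
unjoined. They are independent of the state of the link. Joining it gives
$W=W|_{a_i=a_j=0}(1+\gamma)$. Therefore
\begin{gather*}
 \partial_tF=\sum_{e>0}r_e\,\E[\ln(1+\gamma)+\Theta_{ij}(a,b)],\\
 \Theta_{ij}(a,b)\defeq
 \ln\Big(1+\frac{c_{ij}\,ab}{(1+\alpha a)(1+\beta b)}\Big),
\end{gather*}
where $a\sim q_e$ and $b\sim q_{-e}$. Both $\Theta_{ij}$ and
$\ln(1+\gamma)-\ln(1+\alpha\beta)$ lie in $[0,c]$. Since
$Q(V)=\sum_{e>0}r_eK(V_e,V_{-e})$, we obtain
\begin{equation}\label{two}
 |R|\le\sum_{e>0}\Big(2r_e\E c
 +r_e\big|\E\ln(1+\alpha\beta)-K(V_e,V_{-e})\big|\Big).
\end{equation}

\emph{Step 2: the first term.} Let $O_e$ be the set of open sockets of class $e$,
and let $k_e=\#O_e$. Given the joined links and all activities, the unjoined
links form a uniform matching of $O_e$ with $O_{-e}$. Hence
\[
 r_e\E c=\frac1{N(1-t)}\,\E\,\frac1{k_e}\sum_{i\in O_e,\,j\in O_{-e}}c_{ij}
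 \le\frac1{N\epsilon}\Big(\sqrt N
 +\frac1{\sqrt N}\,\E\sum_{i\ne j\text{ open}}c_{ij}\Big).
\]
Here an empty sum contributes zero, and the inequality separates the cases
$k_e\le\sqrt N$ and $k_e>\sqrt N$.

Increasing $\theta$ moves mass from 0 to 1 in the law of each open socket, at
rate $1/(1-t)$. Since $\Theta_{ij}(1,1)\ge\ln(1+c_{ij}/4)\ge c_{ij}/5$, we have
\[
 N\,\partial_\theta^2F(t,p+\theta\one)
 =\frac1{(1-t)^2}\,\E\sum_{i\ne j\text{ open}}\Theta_{ij}(1,1)
 \ge\frac15\,\E\sum_{i\ne j\text{ open}}c_{ij}.
\]
Also $\partial_\theta F=\ip\one V\in[0,1]$. So the integral of $r_e\E c$ over
$\theta$ is at most $6/(\epsilon\sqrt N)$.

\emph{Step 3: the second term.} Fix $0<\kappa<\epsilon$ and
$L=\lceil\kappa^{-1/2}\rceil$. Below, $o(1)$ depends only on $N$, $\epsilon$ and
$\kappa$. A class with $r_e<\kappa$ contributes at most $\kappa$. So does the last
part, of length $\kappa$, of the interval of integration. We may thus assume that
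$r_e\ge\kappa$ and that the current point, again denoted by $p$, satisfies
$p+\kappa\one\in(1-t)\Pset$. Put
\[
 \omega=\|V(t,p+\kappa\one)-V(t,p)\|=\|V(t,p+\kappa\one)\|-\|V(t,p)\| .
\]
Since $\|V\|\in[0,1]$, the integral of $\omega$ over $\theta$ telescopes and is at
most $\kappa$.

Each law $q_e$ now has an atom of size at least $\kappa/(1-t)$ at zero. We may
therefore generate the activities by first \emph{marking} each open socket
independently with probability $\kappa/(1-t)$. Marked sockets get activity zero,
and the others get activities from the residual law. Let $M_e$ be the set of
marked sockets of class $e$. Let $\nu_e$ be the empirical law of their messages,
with $\nu_e=\delta_0$ if $M_e$ is empty.

Condition the link $(i,j)$ of Step 1 on having both ends open and marked. This
does not change the law of $(\alpha,\beta)$, and it makes
$(\alpha,\beta)=(\xi_i,\xi_j)$. Given the joined links, the marks and the
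activities, $(i,j)$ is then uniform on $M_e\times M_{-e}$. The conditioning
changes the law of these data by the density
\[
 \frac{1-t}{\kappa^2}\cdot\frac{\#M_e\,\#M_{-e}}{n_ek_e}.
\]
This density is bounded by $\kappa^{-2}$. It tends to 1 in probability, because
the three counts are binomial with means at least $\kappa^2N$. Thus
\begin{equation}\label{emp}
 \E\ln(1+\alpha\beta)=\E K(\nu_e,\nu_{-e})+o(1).
\end{equation}

It remains to show that $\nu_e$ is concentrated. For $b\in[0,1]$, let
\[
 Y=\frac1{\kappa N}\sum_{i\in M_e}\ln(1+b\xi_i).
\]
The message at an open socket does not depend on its own mark. Hence
$\E Y=r_eK(\delta_b,V_{-e})=\ip{g_{e,b}}V$. Also
$\E|Y-r_eK(\delta_b,\nu_e)|=o(1)$.

Raise the activities on $M_e$ from 0 to $b$, one at a time. By (\ref{mono}), the
resulting value $W^+$ satisfies $\ln W^+-\ln W\ge\kappa NY$. The new system is a
sample of the partially joined ensemble at $p+\kappa g_{e,b}$. By (\ref{tangent})
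and $g_{e,b}\le\one$,
\[
 F(t,p+\kappa g_{e,b})-F(t,p)\le\kappa(\E Y+\omega).
\]
By Lemma \ref{basic}(c), both $\ln W^+$ and $\ln W$ have variance at most $8N$.
It follows that
\[
 \E|Y-\E Y|=2\,\E(Y-\E Y)^+\le2\omega+o(1).
\]
The function $b\mapsto K(\delta_b,\nu_e-V_{-e})$ is 1-Lipschitz. Applying the last
bound at $b=1/L,\ldots,1$ gives
\[
 r_e\,\E\sup_b|K(\delta_b,\nu_e-V_{-e})|\le2L\omega+1/L+o(1).
\]
The same holds with $-e$ in place of $e$. By (\ref{emp}), the second term in
(\ref{two}) is therefore at most $4L\omega+2/L+o(1)$. Its integral over $\theta$
is $O(\sqrt\kappa)+o(1)$. Sum over the $d$ shuffles, let $N\to\infty$, and then
let $\kappa\to0$. \qed

\end{document}
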